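# Oracle-Efficient Online Linear Optimization With Symmetric Loss Sets: The Optimal Regret Ratio Is $\tilde\Theta(n^{1/3})$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how close an efficient learner can come to the minimax regret of full-information online linear optimization. The decision set is an arbitrary convex body in $\mathbb R^n$, accessed through a linear optimization oracle, and the losses come from an arbitrary compact origin-symmetric set. We give a randomized polynomial-time algorithm whose expected regret is $O(n^{1/3}\log^{1/6}n)$ times the minimax regret, for all such loss sets at once. Interior-point regularization gives the factor $\tilde O(\sqrt n)$. The exponent $1/3$ is optimal: for every horizon $T\ge n^{2/3}$, an algorithm making polynomially many oracle calls loses a factor $\tilde\Omega(n^{1/3})$ on some instance, even if it also has an oracle for the loss set. For $T\ge\sqrt n$, a learner that does not know the loss set loses a factor $\tilde\Omega(n^{1/4})$ even with unlimited computation.**

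***Index Terms*—Convex geometry, minimax regret, online linear optimization, oracle complexity.**

## I. Introduction

In 1957, Hannan [2] showed that a player in a repeated game can do almost as well as the best fixed action by responding optimally to a randomly perturbed record of the past. Kalai and Vempala [3] later drew a computational lesson from this strategy. A commuter who can find the shortest route for known traffic can also learn to choose routes when the traffic is unknown and adversarial.

This explains when the learner's average excess cost can be driven to zero efficiently. It does not say whether the best possible rate can be reached efficiently. That rate depends on how the geometry of the decisions interacts with the geometry of the costs. In this paper we determine, up to logarithmic factors, how much an efficient learner must give up.

### A. Review of Online Linear Optimization and Minimax Regret

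Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a convex body, that is, a compact convex set with nonempty interior. On round $t$ the learner picks $x_t\in\mathcal K$, observes a vector $f_t$, and pays $f_t^\top x_t$. The sequence $f_{1:T}$ is fixed in advance, and

$$\mathrm{Regret}:=\sum_{t=1}^T f_t^\top x_t-\min_{u\in\mathcal K}\sum_{t=1}^T f_t^\top u .$$

For a compact loss set $\mathcal F=-\mathcal F$, the *minimax regret* is

$$\mathrm{Val}_T(\mathcal K,\mathcal F):=\inf_{\mathcal A}\ \sup_{f_{1:T}\in\mathcal F^T}\mathbb E[\mathrm{Regret}].$$

The infimum is over randomized algorithms that know both sets and have unlimited computation.

The standard upper bound comes from Follow the Regularized Leader (FTRL). Suppose that $\mathcal R:\mathcal K\to[0,R]$ is differentiable and 1-strongly convex for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Then FTRL with rate $\eta$ satisfies [1, Prop. 3.2]

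$$\mathrm{Regret}\le\eta\sum_{t=1}^T\|f_t\|_*^2+R/\eta .\tag{1}$$

For symmetric convex sets, Srebro, Sridharan, and Tewari [4] showed that a suitable regularizer always gives nearly minimax regret. Gatmiry, Schneider, and Jegelka [5] compute a regularizer whose rate is optimal up to a constant, using preprocessing time exponential in the dimension.

### B. Efficient Algorithms for Arbitrary Convex Sets

A *linear optimization oracle* for a set takes $\theta$ and returns a point of the set that maximizes $\theta^\top x$. We call an algorithm *efficient* if it uses polynomially many oracle calls and operations on real numbers.

Abernethy, Hazan, and Rakhlin [1] proposed regularizing with a $\vartheta$-self-concordant barrier, which requires no norm to be chosen for the losses. Their Theorem 4.1 gives regret within a factor $O(\sqrt{\vartheta\log T})$ of $\mathrm{Val}_T$. The entropic barrier has $\vartheta=O(n)$ on every body [6], and the resulting algorithm can be run by sampling [7]. Section IV-B of [1] points out that, as a function of $T$ and up to logarithms, the barrier bound is no worse than the fixed-norm bounds (1).

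The dependence on dimension is another matter. For the simplex with losses in the cube, $\mathrm{Val}_T=O(\sqrt{T\log n})$, whereas the worst-case barrier bound exceeds $\sqrt{nT}$. To our knowledge, no efficient algorithm was known to guarantee a ratio $n^{1/2-\epsilon}$ for all pairs $(\mathcal K,\mathcal F)$. Adaptive methods such as [8], [9] learn a quadratic regularizer from the data. Foster, Rakhlin, and Sridharan [10] compete with the empirical Rademacher complexity, at a price that depends on the norm and given a Burkholder function for it.

On the negative side, Hazan and Koren [11] proved oracle lower bounds for prediction with expert advice. Weibel, Gaillard, Koolen, and Taylor [12] proved an $\Omega(T^{3/4})$ bound for learners making a bounded number of linear optimization calls per round. In both results the number of calls is smaller than the dimension, so neither restricts algorithms that are polynomial in $n$.

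### C. Our Results

Throughout, $\mathcal F$ is origin-symmetric, and a tilde hides logarithms of $n$ and $T$.

1) *Result 1:* An efficient algorithm that is told nothing about $\mathcal F$ has expected regret $O(n^{1/3}\log^{1/6}n)\,\mathrm{Val}_T(\mathcal K,\mathcal F)$. On every sequence, it is also within this factor of every bound of the form (1).

2) *Result 2:* For $T\ge n^{2/3}$, every algorithm making $N$ calls to oracles for $\mathcal K$ and $\mathcal F$ exceeds $\mathrm{Val}_T$ on some instance by a factor
$$\Omega\Big(\big(n/(\log n\,\log(nNT))\big)^{1/3}\Big).$$
In particular, a constant ratio at $T=n$ requires $\exp(\Omega(n/\log n))$ calls.

3) *Result 3:* For $T\ge\sqrt n$, an algorithm that knows $\mathcal K$ but not $\mathcal F$ loses a factor $\Omega(n^{1/4}/\sqrt{\log n})$ on some instance, whatever its running time.

Results 1 and 2 match up to logarithms. Result 3 leaves a gap for learners with unlimited computation, which we do not close.

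Section II chooses coordinates for $\mathcal K$. Section III presents the algorithm, and Section IV proves the lower bounds.

## II. Convex Geometry: Gaussian Averages and a Log-Determinant Center

### A. Definitions and Properties

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants.

*Definition 2.1:* The *oscillation* of a loss vector and the *Gaussian average* of an $n\times n$ matrix are

$$\|f\|_\circ:=\max_{x,y\in\mathcal K}f^\top(x-y),\qquad \alpha(M):=\mathbb E\|MG\|_\circ .$$

Both are norms. For independent standard Gaussians $g_t$, the *Gaussian complexity* of a sequence is

$$\mathcal G(f_{1:T}):=\mathbb E\Big\|\sum_t g_tf_t\Big\|_\circ=\alpha\Big(\big(\textstyle\sum_t f_tf_t^\top\big)^{1/2}\Big).$$

We write $\mathrm{Top}_m(f_{1:T})$ for the sum of the $m$ largest values of $\|f_t\|_\circ$, or of all of them if $T<m$.

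Let $Z\sim N(0,\Gamma)$ and $Z'\sim N(0,\Gamma')$ with $\Gamma'\preceq\Gamma$. Since $Z$ is distributed as $Z'$ plus independent centered noise, Jensen's inequality gives

$$\mathbb E\psi(Z')\le\mathbb E\psi(Z)\quad\text{for convex }\psi.\tag{2}$$

Thus $\mathcal G$ does not increase when we pass to a subsequence. Also,

$$ee^\top\preceq\Gamma\quad\Longrightarrow\quad\|e\|_\circ\le\sqrt{\pi/2}\;\mathbb E\|Z\|_\circ .\tag{3}$$

For independent random signs $\varepsilon_i$ we will use Khintchine's inequality [13],

$$\mathbb E|\varepsilon_1+\dots+\varepsilon_s|\ge\sqrt{s/2}.\tag{4}$$

We choose coordinates by adding the log-determinant barrier to $\alpha$:

$$J(P):=\alpha(P)-\log\det P,\qquad P\succ0 .$$

This function is convex. Take any $P$ with $J(P)\le\min J+1$, and apply $x\mapsto Px$, $f\mapsto P^{-1}f$. Regret, $\mathcal G$ and $\mathrm{Top}_m$ are unchanged. Both $\alpha(M)$ and $|\det M|$ depend only on $MM^\top$, so in the new coordinates

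$$\alpha(I)\le\alpha(M)-\log|\det M|+1\quad\text{for all invertible }M.\tag{5}$$

*Definition 2.2:* The body $\mathcal K$ is *normalized* if (5) holds and $0\in\mathcal K$.

The second condition is obtained by a translation. The next lemma is an approximate form of a lemma of Lewis [14].

*Lemma 2.1:* If $\mathcal K$ is normalized, then $\alpha(I)\le4n$, and $\operatorname{tr}M\le7\alpha(M)$ for every $M\succeq0$.

*Proof:* Applying (5) to $I/2$ gives $\alpha(I)\le2n\log2+2\le4n$. For the second claim, scale $M$ so that $\alpha(M)=1$ and apply (5) to $I+M$:

$$\log(1+\operatorname{tr}M)\le\log\det(I+M)\le\alpha(I+M)-\alpha(I)+1\le2 .$$

Hence $\operatorname{tr}M\le e^2-1<7$. ■

### B. Computing the Normalization

Dadush and Vempala [15] solve a closely related convex program. For our purposes, sampling suffices.

*Lemma 2.2:* Suppose that $\mathcal K$ contains a ball of known radius $r_-$ and lies in a ball of known radius $r_+$. With probability $1-\delta$, a matrix $P$ with $J(P)\le\min J+1$ can be found in oracle time polynomial in $n$, $\log(r_+/r_-)$ and $\log(1/\delta)$.

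*Proof:* Let $P_*$ minimize $J$. Optimizing its scale shows that $\alpha(P_*)=n$, so $P_*\preceq(n/r_-)I$. Lemma 2.1, applied in the coordinates defined by $P_*$, gives $\operatorname{tr}P_*^{-1}\le14r_+\sqrt n$. We therefore search among matrices with eigenvalues between $1/(14r_+\sqrt n)$ and $n/r_-$.

Put $\epsilon=1/(10n)$ and $\hat\alpha(M)=s^{-1}\sum_{i\le s}\|MG_i\|_\circ$ for independent Gaussians $G_i$. By (3), the map $G\mapsto\|MG\|_\circ$ is $\sqrt{\pi/2}\,\alpha(M)$-Lipschitz. Apply Gaussian concentration on an $\epsilon/4$-net of the unit sphere of $\alpha$, which can be taken of size at most $(12/\epsilon)^{n^2}$. For $s=Cn^2(n^2\log n+\log(1/\delta))$, this gives $|\hat\alpha-\alpha|\le\epsilon\alpha$ everywhere with probability $1-\delta$.

The oracle supplies values and subgradients of $\hat\alpha$. The ellipsoid method [16] thus finds $P$ minimizing $\hat\alpha-\log\det$ over the search region to within $1/2$. Then

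$$\alpha(P)/2-n\log2=J(P)-J(P/2)\le J(P)-J(P_*)\le\epsilon\alpha(P)+\epsilon n+\tfrac12 .$$

Comparing the two ends gives $\alpha(P)\le4n$. The right-hand side is therefore at most 1. ■

## III. Low-Regret Learning Without Knowledge of the Loss Set

### A. Constructing the Algorithm

There are two familiar ways to stabilize the leader. One is to regularize with the second moment matrix $S$ of past losses, as in Online Newton Step [17]. Roughly, if $S$ has rank $m$, this costs $\sqrt m\,\mathcal G$. The other is to add Gaussian noise that stands in for future losses and is withdrawn as they arrive, as in random playout [18] and Gaussian smoothing [19]. If $S$ is spread evenly over $m$ directions, Lemma 2.1 shows that isotropic noise dominating $S$ costs about $(n/m)\mathcal G$.

The two costs meet at $m\approx n^{2/3}$. A general sequence has components of both kinds, and the learner cannot tell in advance which directions will be which. We therefore use both devices together. The noise covariance is proportional to $(\mu I+S)^{-1}$, so noise is withdrawn from a direction as the regularizer gains curvature there.

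Set

$$m:=\lceil n^{2/3}\log^{1/3}n\rceil,\qquad \kappa:=128\log m .$$

Note that $2\le m\le n$.

---

**Algorithm 1** Follow the Regularized and Perturbed Leader

Input: a normalized body $\mathcal K$. Set $B=0$ and start an epoch with $L=0$, $S=0$. On round $t$:

1. If $B=0$, play $0$. Otherwise set $\eta=\sqrt m/B$, $\mu=(B/m)^2$ and $\Gamma=\kappa\mu^2(\mu I+S)^{-1}$. Draw $Z\sim N(0,\Gamma)$ and play
$$x_t\in\arg\min_{x\in\mathcal K}\Big[(L-Z)^\top x+\frac\eta2x^\top Sx\Big].\tag{6}$$
2. Observe $f_t$. Set $L\leftarrow L+f_t$ and $S\leftarrow S+f_tf_t^\top$.
3. Find $u\in\arg\min_{x\in\mathcal K}L^\top x$. With $\mathrm{Top}_m$ taken over the current epoch, compute
$$M=\max\big\{\operatorname{tr}S^{1/2},\ \sqrt{u^\top Su},\ \mathrm{Top}_m/\sqrt m\big\}.$$
4. If $M>B$, set $B\leftarrow2M$ and start a new epoch with $L=0$, $S=0$. We call such a round *closing*.

---

### B. Bounds for a Single Round

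The first lemma says that a small reduction in variance pays for a small shift in the mean.

*Lemma 3.1:* Let $g:\mathbb R\to\mathbb R$ be convex, with slopes in an interval of length $\Lambda$. Let $\xi\sim N(0,1)$, $0<h\le1/4$, and $0\le v\le1/(1+4h^2)$. Then

$$\mathbb Eg(\sqrt v\,\xi-h)\le\mathbb Eg(\xi)-h\,\mathbb Eg'(\xi)+\Lambda h^2e^{-1/(32h^2)} .$$

*Proof:* By (2), we may assume $v=1/(1+4h^2)$, so that $1-v\ge3h^2$. Let $\nu=g''$, a nonnegative measure of mass at most $\Lambda$, and let $p_s$ be the $N(0,s)$ density. The function $H(r,s)=\mathbb Eg(r+\sqrt s\,\xi)$ satisfies

$$\partial_r^2H=2\partial_sH=\int p_s(z-r)\,d\nu(z).$$

Moving from $(0,1)$ to $(-h,1)$ and then to $(-h,v)$, we obtain

$$H(-h,v)-H(0,1)+h\,\partial_rH(0,1)=\int(I_1-I_2)\,d\nu,$$

where

$$I_1(z)=\int_0^h(h-r)\,p_1(z+r)\,dr,\qquad I_2(z)=\frac12\int_v^1p_s(z+h)\,ds .$$

With $y=|z+h|$, we have

$$I_1\le\tfrac12h^2p_1(y)e^{hy},\qquad I_2\ge\tfrac32h^2p_1(y)e^{-2h^2y^2}.$$

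If $hy\le1/2$, then $I_1/I_2\le e/3<1$. If $hy>1/2$, then $|z+r|\ge1/(4h)$ for $r\in[0,h]$, and so $I_1\le h^2e^{-1/(32h^2)}$. Integrating against $\nu$ completes the proof. ■

For a state $(L,S)$ in an epoch with $B>0$, define

$$\psi(\theta):=\max_{x\in\mathcal K}\Big[(\theta-L)^\top x-\frac\eta2x^\top Sx\Big],\qquad\Phi:=\mathbb E\psi(Z).$$

The function $\psi$ is convex and Lipschitz. For almost every $\theta$, the maximizer $x(\theta)$ is unique and equals $\nabla\psi(\theta)$. The expected play is $\bar x:=\mathbb E\,x(Z)$. A superscript $+$ marks quantities after the update in Step 2.

*Lemma 3.2:* Let $f$ be the new loss and $q=f^\top(\mu I+S)^{-1}f$. Then

$$\Phi^+-\Phi+f^\top\bar x\le\begin{cases}\|f\|_\circ,&\text{for every }q,\\[2pt] q\,\big(1/\eta+4n\sqrt\mu/m\big),&\text{if }q\le1 .\end{cases}$$

*Proof:* The regularizer only grows, so $\Phi^+\le\mathbb E\psi(Z^+-f)$. Since $\Gamma^+\preceq\Gamma$, inequality (2) gives

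$$\Phi^+\le\mathbb E\psi(Z-f)\le\Phi-\min_{x\in\mathcal K}f^\top x .$$

This proves the first bound.

Now suppose $0<q\le1$. Let $y=(\mu I+S)^{-1}f$, and split the loss as

$$f=a+b,\qquad a=\mu y,\qquad b=Sy .$$

By convexity,

$$\Phi^+\le\tfrac12\mathbb E\psi(Z^+-2a)+\tfrac12\mathbb E\psi(Z^+-2b).\tag{7}$$

*The regularizer pays for $b$.* By first-order optimality, the objective defining $\psi(\theta)$ is at most $\psi(\theta)-\frac\eta2d^\top Sd$ at any feasible point $x(\theta)+d$. Hence

$$\psi(\theta-2b)\le\psi(\theta)-2b^\top x(\theta)+\sup_d\Big[-2y^\top Sd-\frac\eta2d^\top Sd\Big].$$

The supremum equals $2y^\top Sy/\eta\le2q/\eta$. Using (2) again,

$$\tfrac12\mathbb E\psi(Z^+-2b)\le\tfrac12\Phi-b^\top\bar x+q/\eta .\tag{8}$$

*The withdrawn noise pays for $a$.* Put $e=\sqrt{\kappa/q}\,a$. Then $e^\top\Gamma^{-1}e=1$, so $\Gamma-ee^\top\succeq0$. The Sherman–Morrison formula gives

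$$\Gamma^+=\Gamma-\frac{\kappa\,aa^\top}{1+q}=(\Gamma-ee^\top)+\frac{ee^\top}{1+q}.$$

With $Y\sim N(0,\Gamma-ee^\top)$ independent of $\xi$, we may therefore write

$$Z=Y+\xi e,\qquad Z^+=Y+\xi e/\sqrt{1+q}.$$

Let $g(z)=\mathbb E\psi(Y+ze)$. Then $\mathbb Eg(\xi)=\Phi$ and $\mathbb Eg'(\xi)=e^\top\bar x$. The slopes of $g$ lie in an interval of length $\|e\|_\circ$. Since $\Gamma\preceq\kappa\mu I$, inequality (3) and Lemma 2.1 give

$$\|e\|_\circ\le4n\sqrt{\pi\kappa\mu/2}.$$

We have $2a=he$ for $h=2\sqrt{q/\kappa}$. As $\kappa\ge64$, both $h\le1/4$ and $4h^2\le q$ hold. Moreover, $\exp(-1/(32h^2))\le1/m$. Lemma 3.1 with $v=1/(1+q)$ now yields

$$\tfrac12\mathbb E\psi(Z^+-2a)\le\tfrac12\Phi-a^\top\bar x+4nq\sqrt\mu/m .\tag{9}$$

Substituting (8) and (9) into (7) proves the second bound. ■

### C. Main Result

*Theorem 3.1:* For every normalized convex body and every sequence $f_{1:T}$ in $\mathbb R^n$, Algorithm 1 satisfies

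$$\mathbb E[\mathrm{Regret}]\le C\big(\sqrt m\;\mathcal G(f_{1:T})+\mathrm{Top}_m(f_{1:T})\big).\tag{10}$$

*Proof:* The epochs depend on the losses and not on the perturbations. Regret is subadditive over a partition of the rounds, so we bound it piece by piece. While $B=0$, every nonclosing round has zero loss.

Consider the nonclosing rounds of an epoch with $B>0$, and let $L,S,u$ be the values after the last of them. These values pass the test $M\le B$. The matrix determinant lemma and the inequality $\log(1+z^2)\le z$ for $z\ge0$ give

$$\sum_t\min(q_t,1)\le2\sum_t\log(1+q_t)=2\log\det(I+S/\mu)\le\frac{2\operatorname{tr}S^{1/2}}{\sqrt\mu}\le2m .$$

In particular, at most $2m$ rounds have $q_t>1$. Their oscillations sum to at most $2\,\mathrm{Top}_m\le2\sqrt m\,B$.

The initial potential is $\frac12\sqrt{\kappa\mu}\,\alpha(I)\le2n\sqrt\kappa\,B/m$. The final potential is at least $-L^\top u-\frac\eta2u^\top Su$. Summing Lemma 3.2 therefore gives

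$$\sum_tf_t^\top(\bar x_t-u)\le\Big(\frac{2n\sqrt\kappa}m+\frac{\sqrt m}2+2\sqrt m+\frac{8n}m+2\sqrt m\Big)B\le C\sqrt m\,B,$$

where the last step uses $m^{3/2}\ge n\sqrt{\log n}$. Since $u$ is the best point for these rounds, this bounds their expected regret.

A closing round has regret at most $\|f_t\|_\circ\le\sqrt m\,M$, and $M$ is half the next value of $B$. It remains to sum the values of $B$.

In every epoch, Lemma 2.1 gives $\operatorname{tr}S^{1/2}\le7\mathcal G(f_{1:T})$. Because $0\in\mathcal K$, we also have

$$\sqrt{u^\top Su}=\sqrt{\pi/2}\;\mathbb E|u^\top S^{1/2}G|\le\sqrt{\pi/2}\;\mathcal G(f_{1:T}).$$

Thus $M$ never exceeds $M^*:=7\mathcal G(f_{1:T})+\mathrm{Top}_m(f_{1:T})/\sqrt m$. Successive values of $B$ at least double, so they sum to at most $4M^*$. ■

### D. Comparison With Previous Bounds

For bounded losses, the second term of (10) is bounded independently of $T$. The next corollary converts (10) into ratios that hold at every horizon.

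*Corollary 3.1:* Let $\rho_n=n^{1/3}\log^{1/6}n$. Any algorithm satisfying (10) has the following two guarantees.

(a) For every compact $\mathcal F=-\mathcal F$ containing $f_1,\dots,f_T$,
$$\mathbb E[\mathrm{Regret}]\le C\rho_n\mathrm{Val}_T(\mathcal K,\mathcal F).$$

(b) For every norm and regularizer as in (1),
$$\mathbb E[\mathrm{Regret}]\le C\rho_n\sqrt{R\textstyle\sum_t\|f_t\|_*^2}.$$

*Proof:* Let $V=(\sum_t\|f_t\|_\circ^2)^{1/2}$. By Cauchy–Schwarz, $\mathrm{Top}_m\le\sqrt m\,V$. It therefore suffices to bound $\mathcal G$ and $V$ by each benchmark.

(a) Let $\beta$ be the supremum of $\mathbb E\|\sum_{t\le T}\varepsilon_tf'_t\|_\circ$ over $f'_{1:T}\in\mathcal F^T$. Against the losses $\varepsilon_tf'_t$, every learner has expected loss zero, so $\beta\le2\mathrm{Val}_T$. Taking all $f'_t$ equal and using (4) gives $V\le\sqrt2\,\beta$.

To bound $\mathcal G$, condition on the magnitudes $|g_t|$. Let $\zeta_t$ be a sum of $s_t=\lceil g_t^2\rceil$ independent signs, so that $\mathbb E|\zeta_t|\ge|g_t|/\sqrt2$. A Rademacher average is even and convex in each coefficient, and hence nondecreasing in its absolute value. Together with Jensen's inequality, this gives

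$$\mathbb E_\varepsilon\Big\|\sum_t\varepsilon_t|g_t|f_t\Big\|_\circ\le\sqrt2\,\mathbb E_\zeta\Big\|\sum_t\zeta_tf_t\Big\|_\circ\le\sqrt2\Big(1+\frac1T\sum_ts_t\Big)\beta .$$

For the last step, split the $\sum_ts_t$ signed terms into groups of at most $T$. Since $\mathbb Es_t\le2$, we obtain $\mathcal G\le3\sqrt2\,\beta$.

(b) Strong convexity at midpoints gives $\|x-y\|^2\le8R$ on $\mathcal K$. Hence $V^2\le8R\sum_t\|f_t\|_*^2$. On the losses $g_tf_t$, FTRL has expected regret $\mathcal G/2$. Taking expectations in (1) and optimizing $\eta$ gives $\mathcal G\le4\sqrt{R\sum_t\|f_t\|_*^2}$. ■

### E. Computational Efficiency

*Theorem 3.2:* Given $T$, a linear optimization oracle for a convex body $\mathcal K$, and radii as in Lemma 2.2, the bound (10) can be attained in oracle time polynomial in $n$, $T$ and $\log(r_+/r_-)$.

*Proof:* Normalize $\mathcal K$ using Lemma 2.2 with $\delta=1/T$. Failure adds at most $\max_t\|f_t\|_\circ$ to the expected regret. Step 3 needs three oracle calls and linear algebra. It remains to show that (6) can be solved approximately.

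Let $\tilde x\in\mathcal K$ solve (6) to within $\epsilon_t=B/(m^3t^4)$. For every $f$ and $s>0$,

$$f^\top\tilde x\le\big(\psi(Z+sf)-\psi(Z)+\epsilon_t\big)/s .$$

In a nonclosing round, $|f_t|\le B$, $\|f_t\|_\circ\le\sqrt m\,B$ and $S\preceq B^2I$. Thus $f_t^\top\Gamma^{-1}f_t\le m^4$. By Gaussian integration by parts, the second derivative of $s\mapsto\mathbb E\psi(Z+sf_t)$ is

$$\mathbb E\big[f_t^\top x(Z+sf_t)\cdot f_t^\top\Gamma^{-1}Z\big]\le\|f_t\|_\circ\sqrt{f_t^\top\Gamma^{-1}f_t}\le m^3B .$$

Taking $s=1/(m^3t^2)$ gives $\mathbb Ef_t^\top\tilde x\le f_t^\top\bar x_t+2B/t^2$. These errors sum to $O(M^*)$. The bound for closing rounds holds for any play.

The Frank–Wolfe method uses one oracle call per step and stays in $\mathcal K$. After $j$ steps, its error on (6) is at most $2C_f/(j+2)$ [20], where

$$C_f=\max_{x,y\in\mathcal K}\eta(x-y)^\top S(x-y)\le t\,m^{3/2}B .$$

Hence $2m^5t^5$ steps suffice. ■

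## IV. Lower Bounds

### A. A Chain of Decisions

Both lower bounds make the learner guess $k$ signs in succession, along a chain that is easy to learn for anyone who knows it in advance. Let $v_1,\dots,v_k$ be orthonormal and let $\sigma\in\{\pm1\}^k$. Define

$$X_i=\sum_{j\le i}\sigma_jv_j,\qquad\mathcal C_i=\{\pm X_{i-1}\pm v_i\},\qquad\mathcal C=\bigcup_{i\le k}\mathcal C_i,$$

$$\mathcal F=\operatorname{conv}\big(\{\pm v_1,\dots,\pm v_k\}\cup k^{-1/2}\mathcal B\big),\qquad|z|_\#^2=\sum_{i\le k}(v_i^\top z)^2+\frac{|z|^2}k .\tag{11}$$

Note that $\mathcal C_i$ contains $\pm X_i$ but does not depend on $\sigma_i$.

*Lemma 4.1:* If $\mathcal K\subseteq\operatorname{conv}\mathcal C+\{z:|z|_\#\le\rho\}$, then

$$\mathrm{Val}_T(\mathcal K,\mathcal F)\le2\sqrt{T\big(2\log(4k)+\rho^2\big)}.$$

*Proof:* The set $\mathcal F$ is the dual unit ball of the norm $\|x\|=\max\{\max_i|v_i^\top x|,\ |x|/\sqrt k\}$. Define

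$$\mathcal R(x)=\min\Big\{2\sum_{w\in\mathcal C}p_w\log(|\mathcal C|p_w)+|z|_\#^2\ :\ x=\sum_{w\in\mathcal C}p_ww+z\Big\},$$

where $p$ ranges over probability vectors and $z$ over $\mathbb R^n$. This function is differentiable, being an infimal convolution with a positive definite quadratic. On $\mathcal K$ it lies between $0$ and $2\log(4k)+\rho^2$.

We have $\|w\|\le1$ on $\mathcal C$ and $\|z\|\le|z|_\#$. So representations $(p,z)$ of $x$ and $(p',z')$ of $x'$ satisfy

$$\|x-x'\|^2\le2\|p-p'\|_1^2+2|z-z'|_\#^2 .$$

The entropy term is 2-strongly convex for $\|\cdot\|_1$ by Pinsker's inequality, and the quadratic is 2-strongly convex for $|\cdot|_\#$. Taking convex combinations of optimal representations shows that $\mathcal R$ is 1-strongly convex for $\|\cdot\|$. Now apply (1). ■

The adversary uses the block-majority device of Ben-David, Pál, and Shalev-Shwartz [21]. For $T\ge k$, divide time into $k$ phases, each of length at least $T/(2k)$. In phase $i$, let $f_t=\varepsilon_tv_i$ with fresh random signs. At the end of the phase, choose $\sigma_i$ opposite in sign to the sum of those $\varepsilon_t$, with ties broken as $+1$. By (4),

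$$\mathbb E\sum_tf_t^\top X_k\le-\tfrac12\sqrt{kT}.\tag{12}$$

### B. Algorithms With Oracle Access

*Theorem 4.1:* Let $T\ge n^{2/3}$ and $N\ge1$. Consider any randomized algorithm that makes at most $N$ calls in total to linear optimization oracles for $\mathcal K$ and $\mathcal F$, which return the maximizer of least Euclidean norm. There are origin-symmetric convex bodies $\mathcal K,\mathcal F$, each between $n^{-1}\mathcal B$ and $n\mathcal B$, and a sequence $f_{1:T}\in\mathcal F^T$, such that

$$\mathbb E[\mathrm{Regret}]\ge c\left(\frac n{\log n\,\log(nNT)}\right)^{1/3}\mathrm{Val}_T(\mathcal K,\mathcal F).$$

Hiding a chain in random directions is a technique from parallel optimization [22], [23], and it is also used in [12]. We surround each link with a ball large enough to conceal all later links. Such balls would by themselves raise the minimax regret. The additional step is to flatten them along the hidden directions, which the learner cannot detect.

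*Proof:* Let $\ell=\log(200nNT)$. If $n<256\,\ell\log n$, the claimed factor is at most $1/2$ for small enough $c$, and two unit balls suffice. Otherwise set

$$\gamma=2\sqrt{\ell/n},\qquad k=\lfloor(\gamma^{-4}\log n)^{1/3}\rfloor .$$

Then $1\le k\le n^{2/3}\le n/2$ and $\gamma^2k\le1/4$.

*The instance.* Draw $v_1,\dots,v_k$ uniformly among orthonormal systems. Generate the losses and $\sigma$ as in Section IV-A, and take $\mathcal F$ from (11). With $r_j=2\gamma(k+1-j)$, let

$$\mathcal D=\{z\in\mathcal B:|v_j^\top z|\le\gamma\text{ for all }j\le k\},\qquad\mathcal K=\operatorname{conv}\bigcup_{j\le k}(\mathcal C_j+r_j\mathcal D).$$

We have $2\gamma^2\mathcal B\subseteq\mathcal K\subseteq2\sqrt k\,\mathcal B$, so both bodies satisfy the stated inclusions. Every $z\in r_1\mathcal D$ satisfies

$$|z|_\#^2\le4\gamma^4k^3+4\gamma^2k\le4\log n+1 .$$

By Lemma 4.1, every realization has

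$$\mathrm{Val}_T(\mathcal K,\mathcal F)\le C\sqrt{T\log n}.\tag{13}$$

*What the oracles reveal.* Define $\mathcal D_i$ and $\mathcal F_i$ like $\mathcal D$ and $\mathcal F$, but using only $v_1,\dots,v_i$ and keeping the same radii. Let

$$\mathcal K_i=\operatorname{conv}\bigcup_{j\le i}(\mathcal C_j+r_j\mathcal D_i).$$

These sets depend only on $v_1,\dots,v_i$ and $\sigma_1,\dots,\sigma_{i-1}$.

For a query $\theta$, let $\theta_\perp$ be its component orthogonal to $E_i=\operatorname{span}(v_1,\dots,v_i)$. Call $\theta$ *good* for phase $i$ if $|v_j^\top\theta|\le\gamma|\theta_\perp|$ for all $j>i$. We claim that a good query receives the same answer from $\mathcal K_i$ as from $\mathcal K$, and from $\mathcal F_i$ as from $\mathcal F$.

For $\theta=0$ every answer is zero, so assume $\theta\ne0$. For $j>i$ we have $|v_j^\top\theta|<k^{-1/2}|\theta|$. This proves the claim for $\mathcal F$.

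For $\mathcal K$, let $\Pi$ be the orthogonal projection onto $E_i+\mathbb R\theta$. Goodness implies $\Pi\mathcal D_i\subseteq\mathcal D$, and hence $\Pi\mathcal K_i\subseteq\mathcal K_i\cap\mathcal K$. Let $y$ be the least-norm maximizer over $\mathcal K_i$. The point $\Pi y$ is a maximizer of no larger norm, so $y=\Pi y\in\mathcal K$.

Put $d=\max_{z\in\mathcal D}\theta^\top z>0$. If $\theta_\perp\ne0$, then $\theta_\perp/|\theta_\perp|\in\mathcal D$, so in all cases $d\ge|\theta_\perp|$. For $j>i$, the maximum of $\theta^\top x$ over $\mathcal C_j+r_j\mathcal D$ is therefore at most

$$|\theta^\top X_i|+(j-i)\gamma d+r_jd<|\theta^\top X_i|+r_id .$$

The right-hand side is attained in $\mathcal C_i+r_i\mathcal D$. Thus every maximizer over $\mathcal K$ lies in $\mathcal K_i$. Since $y\in\mathcal K$, it is also the least-norm maximizer over $\mathcal K$. This proves the claim.

*The learner's loss.* Consider a modified game in which queries in phase $i$ are answered using $\mathcal K_i$ and $\mathcal F_i$. On any history where the algorithm is undefined, let it stop querying and play zero.

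In this game, conditionally on $v_1,\dots,v_i$ and the history before a query in phase $i$, each $v_j$ with $j>i$ is uniform on the unit sphere of $E_i^\perp$. By the spherical cap bound, the query is bad with probability at most

$$2k\,e^{-\gamma^2(n-i)/2}\le2ke^{-\ell}.$$

With probability at least $1-1/(100T)$, all queries are good and the two games coincide.

Every $x\in\mathcal K$ has $|v_i^\top x|\le1+r_1\gamma\le2$. In the modified game, truncate each round's loss to $[-2,2]$. The truncated loss has mean zero, because $\varepsilon_t$ is independent of $(v_i,x_t)$. Consequently, in the real game,

$$\mathbb E\sum_tf_t^\top x_t\ge-\frac{4T}{100T}=-\frac1{25}.$$

Since $X_k\in\mathcal K$, inequality (12) gives expected regret at least $\sqrt{kT}/3$.

Some realization of the sets and losses has at least this much regret in expectation over the learner's randomness. By (13), the ratio to $\mathrm{Val}_T$ is at least

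$$c\sqrt{k/\log n}\ge c'\big(n/(\ell\log n)\big)^{1/3}.$$

This completes the proof. ■

At $T=n$, a ratio of $n^{1/3-\epsilon}$ therefore requires $\exp(\Omega(n^{3\epsilon}/\log n))$ calls. Preprocessing counts toward $N$, so the theorem covers every regularizer or barrier computed from the two oracles.

### C. Algorithms With Unlimited Computation

If the learner knows $\mathcal K$ completely, a single chain cannot be hidden. We can instead include a chain for every sign pattern.

*Theorem 4.2:* For every $n\ge2$, there is an origin-symmetric convex body $\mathcal K\subset\mathbb R^n$ with the following property. For every $T\ge\sqrt n$ and every algorithm that is not told the loss set, there are an origin-symmetric convex body $\mathcal F$ and a sequence $f_{1:T}\in\mathcal F^T$ with

$$\mathbb E[\mathrm{Regret}]\ge\frac{c\,n^{1/4}}{\sqrt{\log n}}\,\mathrm{Val}_T(\mathcal K,\mathcal F).$$

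*Proof:* Let $k=\lfloor\sqrt n\rfloor$, and fix $k$ mutually orthogonal subspaces of dimension $k$. For each $i\le k$ and each sign string $\pi$ of length $i-1$, draw an independent uniform unit vector $u_\pi$ in the $i$th subspace.

Suppose that $\sigma,\sigma'\in\{\pm1\}^k$ first differ at position $j$, and put

$$Q=\sum_{i>j}\big(u_{\sigma_{<i}}^\top u_{\sigma'_{<i}}\big)^2 .$$

The summands are independent. The even moments of each inner product are at most those of $N(0,1/k)$, so $\mathbb Ee^{kQ/4}\le2^{k/2}$. Hence

$$\Pr(Q>8)\le2^{k/2}e^{-2k}<4^{-k}.$$

We may therefore fix the vectors so that $Q\le8$ for every pair. Define

$$X(\sigma)=\sum_i\sigma_iu_{\sigma_{<i}},\qquad\mathcal K=\operatorname{conv}\big(\{\pm X(\sigma)\}_\sigma\cup\mathcal B\big).$$

Run the adversary of Section IV-A with $v_i=u_{\sigma_{<i}}$. The learner's expected loss is zero. By (12), some realization of the sequence has expected regret at least $\sqrt{kT}/2$. Take $\mathcal C$ and $\mathcal F$ for this realization.

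If $\sigma'$ first differs from the realized $\sigma$ at position $j$, then

$$X(\sigma')=(X_{j-1}-\sigma_jv_j)+z,\qquad|z|_\#^2\le Q+1\le9 .$$

Also $X(\sigma)\in\mathcal C$, $0\in\operatorname{conv}\mathcal C$, and $|z|_\#^2\le2$ on $\mathcal B$. Lemma 4.1 applies with $\rho=3$ and gives $\mathrm{Val}_T(\mathcal K,\mathcal F)\le C\sqrt{T\log n}$. ■

## V. Conclusion

For convex decision sets given by an oracle, symmetric loss sets, and horizons $T\ge n^{2/3}$, the best ratio to minimax regret that an efficient learner can guarantee is $n^{1/3}$, up to logarithms of $n$ and $T$. It is attained by combining a quadratic regularizer with a shrinking Gaussian perturbation. An oracle for the loss set does not improve the exponent.

For learners with unlimited computation and no knowledge of the loss set, we have shown only that the optimal exponent lies between $1/4$ and $1/3$. Determining it remains open.

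## References

[1] J. D. Abernethy, E. Hazan, and A. Rakhlin, "Interior-point methods for full-information and bandit online learning," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[2] J. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, vol. 3, 1957.

[3] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[4] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Proc. NIPS*, 2011.

[5] K. Gatmiry, J. Schneider, and S. Jegelka, "Computing optimal regularizers for online linear optimization," in *Proc. COLT*, 2025.

[6] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," in *Proc. COLT*, 2015.

[7] H. Narayanan and A. Rakhlin, "Random walk approach to regret minimization," in *Proc. NIPS*, 2010.

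[8] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[9] A. Cutkosky, "Better full-matrix regret via parameter-free online learning," in *Proc. NeurIPS*, 2020.

[10] D. J. Foster, A. Rakhlin, and K. Sridharan, "ZigZag: A new approach to adaptive online learning," in *Proc. COLT*, 2017.

[11] E. Hazan and T. Koren, "The computational power of optimization in online learning," in *Proc. STOC*, 2016.

[12] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor, "An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles," arXiv:2610.37845, 2026.

[13] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[14] D. R. Lewis, "Ellipsoids defined by Banach ideal norms," *Mathematika*, vol. 26, 1979.

[15] D. Dadush and S. Vempala, "Deterministic construction of an approximate M-ellipsoid and its applications to derandomizing lattice algorithms," in *Proc. SODA*, 2012.

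[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[18] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Proc. NIPS*, 2012.

[19] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[20] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[21] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[22] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[23] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.
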